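# Randomized Response Is Optimal for Efficiently Sanitizing Small $(S,T)$-Cuts, under a Nondeterministic Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(S,T)$-cut query asks how many edges of a graph run between two sets of vertices. We study sanitizers that preserve edge *differential privacy* (DP) and answer all such queries with $|S|,|T|\le k$, up to a constant factor and an additive error. For constant $\varepsilon$ and $\delta=1/n$, additive error $k\,\mathrm{polylog}\,n$ is known to be achievable in time exponential in $k$. Randomized response is efficient and has error $O(k^{3/2}\sqrt{\log n})$.

We show that no polynomial-time sanitizer improves on randomized response by more than a constant factor. This holds for $k=n^\kappa$ with $0<\kappa<\theta<1/2$, assuming that planted cliques of size $N^\theta$ are hard for *nondeterministic* circuits. The sanitizer may publish any data structure, and the analyst may take unlimited time to read it.

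For sanitizers that publish a weighted graph, the ordinary planted clique conjecture for circuits suffices, provided $\kappa<\min\{\theta,1/3\}$ and the success probability is at least $1-1/n$. The error is then $\Omega(k^{3/2})$. If the published weights are nonnegative, it is $\Omega(k^2)$, which the empty graph already achieves.

**Keywords.** Differential privacy, $(S,T)$-cut queries, Efficient sanitizers, Planted clique, Arthur–Merlin protocols.

## 1 Introduction

A curator who holds a social network wants to publish one private summary, from which anyone can estimate the number of links between two groups of people. Upadhyay [25] argued that such a sanitizer should be judged by its running time as well as its utility. He asked whether one sanitizer can have both the speed of randomized response [14] and the utility of the best methods.

For ordinary cuts $(S,\bar S)$, polynomial time is now known to suffice for essentially optimal utility. Eliáš et al. [10] preserve all cuts with small relative error and additive error $n\,\mathrm{polylog}\,n$. Liu and Meng [17] reduce this to the optimal $O(n\log n)$. This paper gives conditional evidence that $(S,T)$-cuts behave differently.

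**Motivation of our Problem.** Blocki et al. [3] raised the problem of answering $(S,T)$-cut queries. For disjoint $S$ and $T$, Upadhyay [25, Section 4.3] proposed the identity
$$\Phi(S,T)=\tfrac12\big(\Phi(S)+\Phi(T)-\Phi(S\cup T)\big),$$
where $\Phi(S)$ is the value of the cut $(S,\bar S)$. The identity transfers additive guarantees. It does not transfer relative ones, because an error proportional to $\Phi(S)+\Phi(T)$ can be far larger than $\Phi(S,T)$.

Privacy alone does not rule out relative error. The PREM mechanism of Ghazi et al. [11] answers all queries with $|S|,|T|\le k$ with small relative error and additive error $k\,\mathrm{polylog}\,n$, which is polylogarithmic per person. However, it enumerates all $n^{\Theta(k)}$ queries. Randomized response has error about $k^{3/2}$. We ask where efficient sanitizers lie between these two bounds.

**Our Contributions.** Let $k=\lfloor n^\kappa\rfloor$, $\varepsilon\le1$ and $\delta=1/n$, and allow any constant multiplicative error. The conjectures $\mathsf{PC}(\theta)$ and $\mathsf{NPC}(\theta)$ are stated in Section 2.2.

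1. Assume the nondeterministic planted clique conjecture $\mathsf{NPC}(\theta)$, and let $0<\kappa<\theta<1/2$. The optimal additive error of an efficient sanitizer is
$$\Theta\Big(\min\big\{k^2,\;k^{3/2}\sqrt{\log n}/\varepsilon\big\}\Big).$$
The lower bound (Theorem 4) holds for every output format, with unbounded decoding time and success probability $2/3$.

2. Assume only the ordinary conjecture $\mathsf{PC}(\theta)$, and let $0<\kappa<\min\{\theta,1/3\}$. An efficient sanitizer that publishes a graph with real weights, and succeeds with probability $1-1/n$, has error $\Omega(\min\{k^2,k^{3/2}/\varepsilon\})$. With nonnegative weights it has error $\Omega(k^2)$ (Theorem 5).

3. The main tool for the first item is a statement about certificates (Theorem 3). Under $\mathsf{NPC}(\theta)$, suppose half of all sign matrices have a short certificate for some property. Then, for infinitely many sizes, a random matrix largely covered by planted bicliques can be given that property by changing a vanishing fraction of its entries.

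*Remark 1.* The conjecture $\mathsf{NPC}(\theta)$ is stronger and less studied than $\mathsf{PC}(\theta)$. Any one value $\theta>0$ already gives a polynomial gap between efficient and inefficient sanitizers. Our bounds concern the usual statistical notion of DP and simultaneous accuracy on all queries. They do not address computational DP, or per-query guarantees such as those stated in [25].

**Overview of our Techniques.** Take a random $n\times n$ sign matrix and keep each positive entry as an edge with probability $w$. The output of any private sanitizer on this graph carries only $O(\varepsilon^2w^2n^2)$ bits of information about the matrix. If the sanitizer is efficient, this fact has a short certificate. Indeed, "the output on this matrix has small relative entropy from the average output" can be proved in an Arthur–Merlin protocol. The certificate uses only the sanitizer's code and never runs the analyst's decoder.

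Now plant about $n^2/k^2$ bicliques, each containing a rectangle with no edges and with sides about $k/2$. An ordinary rectangle of that size has about $wk^2$ edges. If the additive error is much smaller than $wk^2$, the output must reveal about $k\log n$ bits on each planted rectangle. This exceeds the information budget when $w$ is a small multiple of $\sqrt{\log n/k}/\varepsilon$.

The difficulty is that so many bicliques are easy to detect, for example by counting 4-cycles. The planted matrix therefore need not have the certificate. We work instead with the Hamming *distance* to the set of certified matrices. Upper bounds on this distance can be certified, and its variance is small. Hardness amplification then shows that one biclique raises it by far less than $k^2$. So some certified matrix retains almost all the bicliques, and we run the sanitizer on that matrix.

**Related Work.** Purely additive error for cuts was studied in [14, 9, 18]. The lower bounds in [9, 18, 10, 17] are information-theoretic, and so cannot separate efficient from inefficient sanitizers.

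Ullman and Vadhan [24] proved computational hardness for synthetic data over an exponentially large universe. For unrestricted outputs, the standard route is traitor tracing [7, 23], where the queries perform decryption. Kowalczyk et al. [16] reach a universe of polynomial size by using indistinguishability obfuscation. Vadhan [26] surveys this work and asks for hardness of natural query families. Our universe is the set of vertex pairs, and our queries are rectangles.

Several ingredients are borrowed.

- Lemma 3 adapts the subsampling reduction of Hirahara and Shimizu [15], and the low-degree projection and rounding of Nagda and Raghavendra [20], to signed bicliques and nondeterministic tests.
- Dughmi [6] used graphs covered by many planted cliques.
- Information bounds for private algorithms appear in [19, 5].
- Drucker [4] turned efficient lossy compression into proof systems.
- The statistic in Section 5 is a variant of the tracing statistic of [8].

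**Organization of the paper.** Section 2 contains definitions and quoted results. Section 3 proves the planting theorem. Section 4 treats arbitrary sanitizers, and Section 5 treats those that publish a graph. Section 6 lists open problems.

## 2 Preliminaries, Notations, and Basic Definitions

Logarithms and information are in base 2. We fix $0<\kappa<\theta<1/2$ and $\Lambda\ge1$, and put $k=\lfloor n^\kappa\rfloor$. All estimates are for sufficiently large $n$.

### 2.1 Privacy and Utility

A graph is simple and bipartite, with $n$ vertices on each side, and is identified with a matrix $A\in\{0,1\}^{n\times n}$. Restricting to such graphs only strengthens a lower bound. We write $\Phi_A(S,T)=\sum_{i\in S,j\in T}A_{ij}$. Two graphs are *neighboring* if they differ in one entry.

**Definition 1.** A randomized algorithm $\mathcal K$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal K(A)\in E]\le e^\varepsilon\Pr[\mathcal K(A')\in E]+\delta$ for all neighboring $A,A'$ and all events $E$. It is *efficient* if it is computed by polynomial-size circuits with fair coins.

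Throughout, $\varepsilon=\varepsilon(n)\in(0,1]$ and $\delta=1/n$.

**Definition 2.** A sanitizer $\mathcal K$ is *$(\Lambda,\alpha)$-accurate* if there is a function $\mathcal D$, of any complexity, with the following property. For every $A$, with probability at least $2/3$ over $y=\mathcal K(A)$,
$$\Phi_A(S,T)/\Lambda-\alpha\le\mathcal D(y,S,T)\le\Lambda\,\Phi_A(S,T)+\alpha\quad\text{for all }|S|,|T|\le k.\tag{1}$$

**Lemma 1.** Let distributions $P_0,P_1$ satisfy the inequality of Definition 1 in both directions. Then $P_1-P_0=u+v$, where
$$|u|\le2\varepsilon P_0,\qquad |v|\le\max\{P_0,P_1\},\qquad \sum_y|v(y)|\le2\delta.$$
In particular, $|\mathbb E_{P_1}h-\mathbb E_{P_0}h|\le2\varepsilon\,\mathbb E_{P_0}|h|+2\delta\|h\|_\infty$ for every function $h$.

*Proof.* Let $P_0+u$ be $P_1$ clipped pointwise to $[e^{-\varepsilon}P_0,e^\varepsilon P_0]$. The mass clipped on each side is at most $\delta$, and $e^\varepsilon-1\le2\varepsilon$. ∎

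For $x\in\{\pm1\}^{n\times n}$ and a power of two $w\le1$, let $\mathsf{Sample}_w(x)$ be the following random graph. Each entry with $x_e=+1$ is an edge independently with probability $w$, and there are no other edges.

### 2.2 Planted Clique

Let $K=\lceil N^\theta\rceil$. The *null* distribution is $G(N,1/2)$. The *planted* distribution adds a clique on a uniformly random set of $K$ vertices. A nondeterministic circuit accepts an input if some witness makes it output 1.

**Conjectures $\mathsf{PC}(\theta)$ and $\mathsf{NPC}(\theta)$.** There is no family of polynomial-size circuits (for $\mathsf{NPC}$: nondeterministic circuits) that accepts null graphs with probability $1-o(1)$ and, for all large $N$, rejects planted graphs with probability at least a positive constant.

The first is the usual conjecture of vanishing advantage, stated for circuits; see [15, 2] for background. The second is its analogue in the sense of Rudich's super-bits [22]. We know of no attack on either for $\theta<1/2$.

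We link the two scales by setting
$$\rho=K/N,\qquad n=\big\lfloor N^{(1-\theta)/(1-\kappa)}\big\rfloor.$$
Then $\rho n=(1+o(1))k$, $n\le N^{1-\Omega(1)}$ and $N\le\mathrm{poly}(n)$.

A *frame* is a uniformly random injection $\sigma$ of the $n$ row indices and $n$ column indices into $[N]$. For a graph $G$ on $[N]$, the matrix $G|_\sigma\in\{\pm1\}^{n\times n}$ has entry $+1$ exactly where the corresponding pair is an edge.

A *plant* is a random pair $Z=(a,b)$ of vectors in $\{0,\pm1\}^n$. Its support is the set of indices that a frame sends into a fixed set of size $K$. Its nonzero coordinates are independent uniform signs. The plant *covers* $(i,j)$ if $a_ib_j\ne0$. The matrix $Z*x$ equals $a_ib_j$ on covered entries and $x_{ij}$ elsewhere.

The *hole* of $Z$ is the rectangle $\{i:a_i=1\}\times\{j:b_j=-1\}$, on which $Z*x$ is $-1$. A rectangle is *admissible* if both sides have size in $[k/3,k]$. We use three elementary facts.

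- Any $j$ given indices all lie in the support with probability at most $\rho^j$.
- Given their sizes, the two sides of the hole are independent uniform subsets.
- With probability $1-e^{-\Omega(k)}$, all four rectangles determined by the signs of $a$ and $b$ are admissible.

### 2.3 Certifiable Functions

**Definition 3.** Let $f=(f_N)$ be a family of real functions on strings of length $\mathrm{poly}(N)$, with $|f_N|\le\mathrm{poly}(N)$. It is *certifiable* if for every constant $\eta>0$ there are polynomial-size circuits $V$ with
$$\big|\min_\pi V(x,\pi)-f_N(x)\big|\le\eta\quad\text{for all }x.$$
It is *computable* if this holds without a witness $\pi$.

**Lemma 2.** Both classes are closed under addition. Both are closed under passing from $f$ to $x\mapsto\mathbb E_\tau f(\tau(x))$, where $\tau$ has any distribution on maps with circuits of a fixed polynomial size.

*Proof.* For a sum, concatenate the witnesses. For an average, Hoeffding's inequality and a union bound over all inputs give polynomially many maps whose empirical average is uniformly within $\eta$ of the expectation. Hard-wire these maps and concatenate the witnesses. ∎

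**Theorem 1.** [13, 12, 1] Let $P$ be the output distribution of a given circuit on a uniform input. Each of the following promise problems has polynomial-size nondeterministic circuits.

- (a) Given also $(y,t)$, accept if $P(y)\ge2^{-t}$ and reject if $P(y)\le2^{-t-1}$.
- (b) Given also $h$, accept if $H(P)>h+1$ and reject if $H(P)<h-1$.

Part (a) is the Goldwasser–Sipser lower bound protocol [13]. Part (b) is Entropy Approximation, which lies in $\mathsf{SZK}$ [12] and hence in $\mathsf{AM}$ [1]. In both cases, Arthur's coins can be fixed by advice after amplification.

### 2.4 Fourier Analysis

For a function $f$ of independent uniform signs on the pairs of a graph, write $f=\sum_F\hat f(F)\chi_F$, where $F$ ranges over sets of pairs. Let $v(F)$ be the number of vertices that $F$ touches. Let $f^{\le L}$ and $f^{>L}$ be the parts of $f$ with $v(F)\le L$ and $v(F)>L$.

If flipping one entry of an $n\times n$ matrix changes $f$ by at most 1, the Efron–Stein inequality gives $\mathrm{Var}f\le n^2/4$.

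**Theorem 2.** [21, Theorem 9.24] A polynomial of degree at most $d$ in independent uniform signs is at least its mean with probability at least $e^{-2d}/4$.

## 3 Planting Bicliques in Certified Sets

In this section $x$ is uniform on $\{\pm1\}^{n\times n}$, and all plants are independent of $x$ and of each other.

### 3.1 One Plant

**Lemma 3.** Assume that $\mathsf{NPC}(\theta)$ holds and $f$ is certifiable, or that $\mathsf{PC}(\theta)$ holds and $f$ is computable. Then there is a constant $C$ such that, for infinitely many $N$,
$$\mathbb Ef(Z*x)-\mathbb Ef(x)\le C\sqrt{\mathrm{Var}f(x)}\;\frac{k^4}{n^2}+1.$$

*Proof.* Average $f$ over all sign changes of rows and columns. This preserves both expectations and, by Lemma 2, the hypothesis on $f$. It does not increase the variance. So we may assume that $f$ is invariant under these changes.

Then $\hat f(F)=0$ unless every vertex has even degree in $F$. A nonempty such $F$ has $v(F)\ge4$, and
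$$\mathbb E\chi_F(Z*x)=\Pr[\text{the support of }Z\text{ contains all vertices of }F]\le\rho^{v(F)}.$$

Choose a constant $L$ with $(2n/N)^L\,\mathrm{Var}f=o(1)$, and put $g=f^{>L}$. At most $(2n)^v2^{v^2}$ sets $F$ touch exactly $v$ vertices, and $n\rho^2=(1+o(1))k^2/n=o(1)$. By Cauchy–Schwarz,
$$\big|\mathbb Ef^{\le L}(Z*x)-\mathbb Ef(x)\big|\le\sqrt{\mathrm{Var}f}\,\Big(\sum_{v=4}^L2^{v^2}(2n\rho^2)^v\Big)^{1/2}\le C\sqrt{\mathrm{Var}f}\,\frac{k^4}{n^2}.$$
It remains to rule out that $\mu:=\mathbb Eg(Z*x)>1$ for all large $N$. Suppose that it is.

The polynomial $f^{\le L}$ has polynomially many coefficients, which can be hard-wired. By Lemma 2, the function $\Gamma(G)=\mathbb E_\sigma\,g(G|_\sigma)$ is therefore certifiable (respectively, computable). Hence a circuit of the type in the conjecture accepts whenever $\Gamma\le1/4$ and rejects whenever $\Gamma\ge1/2$. We show that this circuit violates the conjecture.

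Suppose that $h_\sigma$ is a function of independent uniform signs on pairs inside the image of $\sigma$. Then $\hat h_\sigma(F)=0$ unless the image contains all vertices of $F$, an event of probability at most $(2n/N)^{v(F)}$. Applying Cauchy–Schwarz to each coefficient gives, for every $\ell$,
$$\big\|\mathbb E_\sigma h_\sigma^{>\ell}\big\|_2^2\le(2n/N)^\ell\;\mathbb E_\sigma\big\|h_\sigma^{>\ell}\big\|_2^2.\tag{2}$$

*Null graphs.* Apply (2) to $h_\sigma(G)=g(G|_\sigma)$ with $\ell=L$. It gives $\mathbb E\Gamma^2\le(2n/N)^L\,\mathrm{Var}f=o(1)$. So the circuit accepts with probability $1-o(1)$.

*Planted graphs.* Fix the clique, and regard $\Gamma$ as a function of the remaining pairs. After random sign changes of rows and columns, $G|_\sigma$ has the law of $Z*x$. Since $g$ is invariant, $\mathbb E\Gamma=\mu$.

We have $\|g\|_\infty\le\mathrm{poly}(N)$. So (2) gives a constant $L'$ with $\|\Gamma^{>L'}\|_2=o(1)$. The polynomial $\Gamma^{\le L'}$ has mean $\mu>1$ and degree at most $L'^2$. By Theorem 2, $\Gamma\ge1/2$ with probability at least $e^{-2L'^2}/4-o(1)$. So the circuit rejects with constant probability. ∎

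### 3.2 Many Plants

Put $\gamma=\min\{1-2\kappa,2\kappa\}/3$, and let $\mathrm{dist}$ denote Hamming distance.

**Theorem 3.** Assume $\mathsf{NPC}(\theta)$. Let $\mathcal C\subseteq\{\pm1\}^{n\times n}$ be a family of sets, each of measure at least $1/2$, recognized by polynomial-size nondeterministic circuits. Let $R\le n^2/k^2$. Then, for infinitely many $N$,
$$\mathbb E\,\mathrm{dist}(Z_1*\cdots*Z_R*x,\;\mathcal C)\le n^{2-2\gamma}.$$

*Proof.* The function $\psi=\mathrm{dist}(\cdot,\mathcal C)$ is certifiable: a witness is a member of $\mathcal C$ together with its own witness. It has variance at most $n^2/4$ and vanishes with probability at least $1/2$. Hence $\mathbb E\psi(x)\le n$.

Define $\psi_r(x)=\mathbb E\,\psi(Z_1*\cdots*Z_{r-1}*x)$, with the expectation over the plants. These functions are certifiable by Lemma 2, with size bounds uniform in $r$. Each changes by at most 1 when an entry flips, so $\mathrm{Var}\,\psi_r\le n^2/4$. Telescoping gives
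$$\mathbb E\psi(Z_1*\cdots*Z_R*x)=\mathbb E\psi(x)+\sum_{r=1}^R\big(\mathbb E\psi_r(Z*x)-\mathbb E\psi_r(x)\big).$$

For each $N$, select the $r$ with the largest summand, and apply Lemma 3 to the resulting family. For infinitely many $N$, the right side is at most
$$n+R\cdot O(k^4/n+1)=O(nk^2+n^2/k^2)=O(n^{2-3\gamma}).\qquad∎$$

## 4 Lower Bound for Arbitrary Sanitizers

**Theorem 4.** Assume $\mathsf{NPC}(\theta)$, and let $0<\kappa<\theta<1/2$ and $k=\lfloor n^\kappa\rfloor$. For every constant $\Lambda\ge1$ there is $c>0$ such that no efficient $(\varepsilon,1/n)$-DP sanitizer is $(\Lambda,\alpha)$-accurate for all large $n$ with
$$\alpha\le c\min\big\{k^2,\;k^{3/2}\sqrt{\log n}/\varepsilon\big\}.$$

Fix an efficient $(\varepsilon,\delta)$-DP sanitizer $\mathcal K$ and a power of two $w\in[k^{-1/2},1]$, to be chosen later. Let $P_x$ be the law of $\mathcal K(\mathsf{Sample}_w(x))$. Let $Q$ be the average of $P_x$ over uniform $x$.

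### 4.1 Certificates from Privacy

**Lemma 4.** For uniform $x$, we have $\mathbb E\,\mathrm{KL}(P_x\|Q)\le s:=n^2(6\varepsilon^2w^2+3w\delta)$.

*Proof.* The left side is the mutual information $I(x;y)$, where $y\sim P_x$. Since the entries of $x$ are independent, $I(x;y)\le\sum_eI(x_e;y\mid x_{-e})$.

Fix $e$ and $x_{-e}$. Let $P_0$ and $P_1$ be the laws of the output when the edge $e$ is forced to be absent and present. They satisfy the hypothesis of Lemma 1. The law of $y$ is $q=P_0$ if $x_e=-1$, and $p=(1-w)P_0+wP_1$ if $x_e=1$.

Bounding relative entropy by $\chi^2$-divergence, the information about $x_e$, in nats, is at most
$$\frac12\sum_y\frac{(p-q)^2}{p+q}\le\sum_y\frac{w^2(u^2+v^2)}{P_0+wP_1}\le4\varepsilon^2w^2+2w\delta.$$
The last step uses Lemma 1 and $P_0+wP_1\ge w\max\{P_0,P_1\}\ge w|v|$. Dividing by $\ln2$ gives the claim. ∎

**Lemma 5.** There is a set $\mathcal C$ of measure at least $1/2$, recognized by polynomial-size nondeterministic circuits, such that $\mathrm{KL}(P_x\|Q)\le2s+8$ for every $x\in\mathcal C$.

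*Proof.* We have
$$\mathrm{KL}(P_x\|Q)=\mathbb E_{y\sim P_x}\log\frac1{Q(y)}-H(P_x).$$
Both $P_x$ and $Q$ are sampled by polynomial-size circuits using at most $m=\mathrm{poly}(n)$ coins.

Let $t(y)$ be the least integer in $[0,m]$ accepted by the circuit of Theorem 1(a) for $Q$, or $m$ if there is none. On the support of $Q$, it is within 1 of $\log(1/Q(y))$. Let $h(x)$ be the largest integer in $[-2,m]$ accepted by the circuit of Theorem 1(b) for $P_x$. It is within 2 of $H(P_x)$.

The functions $t$ and $-h$ are certifiable. By Lemma 2, so is $\mathbb E_{y\sim P_x}t(y)-h(x)$. Hence there are polynomial-size circuits $V$ with $|\min_\pi V(x,\pi)-\mathrm{KL}(P_x\|Q)|\le4$ for all $x$.

Let $\mathcal C=\{x:\min_\pi V(x,\pi)\le2s+4\}$. Its members have relative entropy at most $2s+8$. It contains every $x$ with relative entropy at most $2s$. By Lemma 4 and Markov's inequality, these form at least half of all matrices. ∎

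### 4.2 The Hard Instance

Fix the constants
$$J=\Big\lceil\frac5{1-2\kappa}\Big\rceil,\qquad\varphi=\min\Big\{\frac1{576J^2},\;\frac1{2880\Lambda^2}\Big\},$$
and let $R=\lfloor\varphi n^2/k^2\rfloor$. Thus $R\rho^2\le2\varphi$. Figure 1 describes the input distribution. It is used only in the analysis and need not be efficiently samplable.

> **Input.** The set $\mathcal C$ of Lemma 5, and parameters $R,w$.
> **Output.** A graph $A$.
>
> 1. Draw a uniform matrix $x$ and plants $Z_1,\dots,Z_R$. Set $x^*=Z_1*\cdots*Z_R*x$.
> 2. Let $x'$ be a nearest element of $\mathcal C$ to $x^*$. Let $\Delta$ be the set of entries where they differ.
> 3. Output $A=\mathsf{Sample}_w(x')$.

**Fig. 1.** The Hard Instance

From now on, $N$ ranges over the infinite set given by Theorem 3, so that $\mathbb E|\Delta|\le n^{2-2\gamma}$. We show that the planted holes are sparse in $A$, while a fresh hole almost never is.

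**Lemma 6.** If $H_r$ is the hole of $Z_r$, then $\frac1R\sum_r\mathbb E\,\Phi_A(H_r)\le\varphi wk^2$.

*Proof.* The expected number of entries of $H_r$ that another plant covers is at most $(\rho^2n^2/4)\cdot R\rho^2\le2\varphi k^2/3$. The remaining entries of $H_r$ are $-1$ in $x^*$, and for different $r$ they form disjoint sets. So, summed over $r$, at most $|\Delta|$ of them are positive in $x'$.

Since $\mathbb E|\Delta|/R=o(k^2)$, the average expected number of positive entries of $x'$ in a hole is at most $\varphi k^2$. Each becomes an edge with probability $w$. ∎

**Lemma 7.** For a graph $A$, let $p(A)$ be the probability that the hole $H$ of a fresh plant is admissible and has $\Phi_A(H)<wk^2/72$. There is $c_1>0$, depending only on $\kappa$, such that $p(A)\le n^{-c_1k}$ with probability $1-o(1)$.

*Proof.* Put $\lambda=n^{-\gamma}$. By Markov's inequality, $|\Delta|\le\lambda n^2$ with probability $1-o(1)$. By a second use of Markov's inequality, it suffices to prove
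$$\Pr\big[\,|\Delta|\le\lambda n^2,\ H\text{ admissible},\ \Phi_A(H)<wk^2/72\,\big]\le n^{-2c_1k}.$$
Write $H=S\times T$, and condition on admissible sizes, so that $|H|\ge k^2/9$. We bound three events.

*(i) Fewer than $3/8$ of the entries of $x^*$ in $H$ are positive.* Fix $H$. Let $X_r$ and $Y_r$ be the numbers of indices of $S$ and of $T$ in the support of $Z_r$. Then $Z_r$ covers $X_rY_r$ entries of $H$.

The number of plants with $X_rY_r>0$ has mean at most $Rk^2\rho^2\le2\varphi k^2$. It exceeds $4\varphi k^2$ with probability $e^{-\Omega(k^2)}$. Outside this event, the plants with $X_r+Y_r\le J$ cover at most $4\varphi J^2k^2\le k^2/144$ entries.

The other plants cover at most $kW$ entries, where $W=\sum_r(X_r+Y_r)\mathbf 1[X_r+Y_r>J]$. Put $q=3k^2/n$. Then $\Pr[X_r+Y_r\ge j]\le(2k\rho)^j\le q^j$. By the choice of $J$,
$$\mathbb E\,q^{-W/2}\le\Big(1+\sum_{j>J}q^{j/2}\Big)^R\le2.$$
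Hence $\Pr[W>k/144]\le2q^{k/288}$.

Outside these two events, at most $k^2/72\le|H|/8$ entries of $H$ are covered. Given the plants, the uncovered entries are independent uniform signs. At least $3/7$ of them are positive, except with probability $e^{-\Omega(k^2)}$. This gives $3|H|/8$ positive entries.

*(ii) The set $\Delta$ contains at least $|H|/8$ entries of $H$.* Fix $\Delta$ with $|\Delta|\le\lambda n^2$. We use that a uniform $m$-subset of $[n]$ has at least $\beta m$ elements in a fixed set of density at most $\zeta\le1$ with probability at most $2^m\zeta^{\beta m}$.

Call a row *heavy* if it has more than $\sqrt\lambda\,n$ entries of $\Delta$. There are at most $\sqrt\lambda\,n$ heavy rows. So fewer than $|S|/16$ rows of $S$ are heavy, except with probability $2^k\lambda^{k/96}$.

Now fix $S$. Its other rows hold at most $|S|\sqrt\lambda\,n$ entries of $\Delta$. So at most $32\sqrt\lambda\,n$ columns contain $|S|/32$ or more of these entries. Fewer than $|T|/32$ columns of $T$ are of this kind, except with probability $2^k(32\sqrt\lambda)^{k/96}$.

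Outside these two events, $\Delta$ occupies less than $\frac1{16}+\frac1{32}+\frac1{32}=\frac18$ of $H$.

*(iii) Neither (i) nor (ii) occurs, but $\Phi_A(H)<wk^2/72$.* Here $x'$ has at least $|H|/4\ge k^2/36$ positive entries in $H$. By Chernoff's bound, the probability is at most $e^{-wk^2/288}\le e^{-k^{3/2}/288}$.

The terms $2q^{k/288}$, $2^k\lambda^{k/96}$ and $2^k(32\sqrt\lambda)^{k/96}$ are $n^{-\Omega(k)}$, with a constant that depends only on $\kappa$. All other terms are $n^{-\omega(k)}$. ∎

### 4.3 Proof of Theorem 4

Let $w$ be the largest power of two with
$$w\le1\qquad\text{and}\qquad\varepsilon^2w^2\le\frac{\varphi c_1\log n}{48k}.$$
Then $w\ge k^{-1/2}$ for large $n$. Put $t=wk^2/(144\Lambda)$. For a suitable $c$, the bound in the theorem implies $\alpha\le t/2$. Suppose that $\mathcal K$ is accurate with this $\alpha$.

Draw $A$ as in Figure 1 and let $y=\mathcal K(A)$. We estimate $I=I(Z_1,\dots,Z_R;y)$ in two ways.

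*Upper bound.* The output depends on the plants only through $x'$, and $x'\in\mathcal C$. By Lemma 5,
$$I\le I(x';y)\le\mathbb E\,\mathrm{KL}(P_{x'}\|Q)\le2s+8\le\frac{\varphi c_1n^2\log n}{4k}+6n+8.\tag{3}$$

*Lower bound.* Say that $y$ *flags* a rectangle $S\times T$ if the rectangle is admissible and $\mathcal D(y,S,T)\le t$. Call $y$ *selective* if it flags the hole of a fresh plant with probability at most $n^{-c_1k}$. This is a property of $y$ alone.

Suppose that (1) holds. Every flagged rectangle then has at most $\Lambda(t+\alpha)<wk^2/72$ edges. So $y$ is selective whenever $p(A)\le n^{-c_1k}$. Moreover, if $H_r$ is admissible and $\Phi_A(H_r)\le10\varphi wk^2$, its answer is at most $10\Lambda\varphi wk^2+\alpha\le t$. So $H_r$ is flagged.

Let $E_r$ be the event that $y$ is selective and flags $H_r$. Accuracy, Lemma 6 with Markov's inequality, and Lemma 7 give
$$\frac1R\sum_r\Pr[E_r]\ge\frac23-\frac1{10}-o(1)\ge\frac12.$$

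If $Z_r$ and $y$ were independent, $E_r$ would have probability at most $n^{-c_1k}$, by the definition of selective. Data processing therefore gives $I(Z_r;y)\ge\Pr[E_r]\,c_1k\log n-1$. Since the plants are independent,
$$I\ge\sum_rI(Z_r;y)\ge R\Big(\frac{c_1k\log n}2-1\Big)\ge\frac{\varphi c_1n^2\log n}{3k}.$$
As $n=o(n^2/k)$, this contradicts (3). ∎

## 5 Sanitizers That Publish a Graph

A *graph sanitizer* outputs a real matrix $B$ and answers a query by $\Phi_B(S,T)$. For such sanitizers the relevant test can be computed directly, so nondeterminism is not needed.

### 5.1 Lower Bound under the Ordinary Conjecture

**Theorem 5.** Assume $\mathsf{PC}(\theta)$, and let $0<\kappa<\min\{\theta,1/3\}$ and $k=\lfloor n^\kappa\rfloor$. For every constant $\Lambda\ge1$ there is $c>0$ with the following property. No efficient $(\varepsilon,1/n)$-DP graph sanitizer satisfies (1) with probability at least $1-1/n$, for all inputs and all large $n$, if either

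- (a) $\alpha\le c\min\{k^2,k^{3/2}/\varepsilon\}$, or
- (b) its outputs are nonnegative and $\alpha\le ck^2$.

*Proof.* Put $\xi=\sqrt k$ in case (a) and $\xi=1$ in case (b). Let $w$ be the largest power of two with $w\le1/2$ and $\varepsilon w\xi\le1/(18000\Lambda^2)$. Then $w=\Omega(k^{-1/2})$. For a suitable $c$, we have $\alpha\le wk^2/(100\Lambda)$.

Suppose that the sanitizer exists. Put $\tau=3\Lambda wk^2$, and let $\mathcal K$ be the sanitizer followed by clipping of each entry to $[-\tau,\tau]$. Clipping preserves DP.

*Norms of the output.* Fix any $x$, and let $A=\mathsf{Sample}_w(x)$ and $B=\mathcal K(A)$. Call the run *good* if (1) holds before clipping, and $\Phi_A(S,T)$ is within $wk^2/18$ of its mean for all $|S|,|T|\le k$. Since $wk^2=\omega(k\log n)$, a run is good with probability at least $1-2/n$.

In a good run, all these queries have answers of absolute value at most $\tau$. In particular, clipping has no effect. Let $B'$ be a block of $B$ with sides at most $k$, and let $B'_i$ be its rows. For all sign vectors $u,v$ we have $u^TB'v\le4\tau$. Maximizing over $u$ and averaging over $v$, Khintchine's inequality gives $\sum_i\|B'_i\|_2\le4\sqrt2\,\tau\le6\tau$. Consequently,
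$$\sum_e|B'_e|\le6\tau\xi,\qquad\sum_e(B'_e)^2\le36\tau^2.\tag{4}$$
In case (b), the first bound follows directly from nonnegativity. Tiling the matrix by such blocks and accounting for runs that are not good,
$$\mathbb E\sum_eB_e^2=O(n^2\tau^2/k^2+n\tau^2)=O(n^2w^2k^2).$$

*The statistic.* Let $A-e$ be $A$ with entry $e$ set to zero. Define
$$g_e(x)=\mathbb E\big[\mathcal K(A-e)_e\big],\qquad f(x)=\sum_ex_e\,g_e(x),$$
where the expectation is over $A=\mathsf{Sample}_w(x)$ and the coins of $\mathcal K$. The function $f$ is computable by Lemma 2. Since $g_e$ does not depend on $x_e$, we have $\mathbb Ef(x)=0$ for uniform $x$.

Lemma 1 gives
$$\mathbb E|\mathcal K(A-e)_e|\le3\,\mathbb E|B_e|+2\delta\tau,\qquad\mathbb E\,\mathcal K(A-e)_e^2\le3\,\mathbb EB_e^2+2\delta\tau^2.$$
The edge $e$ is present with probability at most $w$, independently of $A-e$. Another use of Lemma 1 therefore gives
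$$|\mathbb EB_e-g_e(x)|\le6\varepsilon w\,\mathbb E|B_e|+6\delta\tau.\tag{5}$$

*Its variance.* We have $\hat f(F)=\sum_{e\in F}\hat g_e(F\setminus e)$. By Cauchy–Schwarz,
$$\mathrm{Var}f\le\sum_e\sum_F(|F|+1)\,\hat g_e(F)^2.$$
For uniform $x$, the entries of $A$ are independent Bernoulli$(w/2)$ variables. The normalized character of an entry $A_{e'}$ has conditional mean $\sqrt{w/(2-w)}\;x_{e'}$ given $x$.

Let $h_e(A)$ be the mean of $\mathcal K(A-e)_e$ over the coins of $\mathcal K$, and expand it in these characters. Since $w\le1/2$, we get $\hat g_e(F)^2\le3^{-|F|}\hat h_e(F)^2$. As $(j+1)3^{-j}\le1$,
$$\mathrm{Var}f\le\sum_e\mathbb E\,\mathcal K(A-e)_e^2=O(n^2w^2k^2).$$
By Lemma 3 and $\kappa<1/3$, for infinitely many $N$,
$$\mathbb Ef(Z*x)\le O(wk^5/n)+1=o(wk^2).\tag{6}$$

*Its value on a plant.* Now run the construction on $z=Z*x$. An uncovered entry is a uniform sign independent of $Z$ and of the other entries, so it contributes zero to $\mathbb Ef(z)$.

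The covered entries form two rectangles on which $z=1$ and two on which $z=-1$. Suppose that all four are admissible and the run is good. The first two then have at least $wk^2/18$ edges each, and the last two have none. By (1),
$$\sum_{e\text{ covered}}z_eB_e\ge\frac{wk^2}{9\Lambda}-4\alpha\ge\frac{wk^2}{15\Lambda}.$$
By (4), also $\sum_{e\text{ covered}}|B_e|\le24\tau\xi$.

The exceptional events change the expectations of these two sums by $O(k^2\tau/n+n^2\tau e^{-\Omega(k)})=o(wk^2)$. Summing (5) over the covered entries gives
$$\mathbb Ef(z)\ge\frac{wk^2}{15\Lambda}-150\,\varepsilon w\tau\xi-o(wk^2)\ge\frac{wk^2}{30\Lambda}.$$
This contradicts (6). ∎

*Remark 2.* Sparse inputs do not avoid these bounds. Adding isolated vertices turns any input into a graph with $n^2$ vertices per side and at most $n^2$ edges. So both theorems hold for sanitizers that are required to work only on graphs with at most as many edges as vertices per side, with the range of $\kappa$ halved.

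### 5.2 Comparison With Other Algorithms

The matching upper bounds are standard. The empty graph has error $k^2$.

Randomized response reports each entry truthfully with probability $(1+\eta)/2$, where $\eta\in[\varepsilon/6,\varepsilon/3]$ is a power of two. This is $(\varepsilon,0)$-DP. After removing the bias, each entry has an independent mean-zero error with range $1/\eta$. Hoeffding's inequality and a union bound over at most $(n+1)^{2k}$ queries give error $O(k^{3/2}\sqrt{\log n}/\varepsilon)$ with probability $1-1/n$. So Theorem 4 and Theorem 5(b) are tight up to constant factors.

For the inefficient benchmark we quote [11, Theorem 3.1]. Consider $m$ records from a universe $\mathcal X$ and a family $\mathcal F$ of counting queries. PREM is $(\varepsilon,\delta)$-DP under replacement of a record, and outputs a nonnegative histogram. With probability $1-\beta$, it has relative error $\zeta\in(0,1/2)$ and additive error
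$$\tilde O\Big(\tfrac1{\zeta\varepsilon}\big(\log m\,\log\tfrac1\delta\big)^{3/2}\sqrt{\log|\mathcal X|}\,\log\tfrac{|\mathcal F|}\beta\Big).$$
Padding the edge list to $m=n^2$ records with a dummy symbol gives the first row of Table 1.

| Method | Output | Additive error | Run time | Assumption |
|---|---|---|---|---|
| PREM [11] | nonnegative graph | $k\,\mathrm{polylog}\,n$ | $n^{O(k)}$ | none |
| Randomized response | signed graph | $O(k^{3/2}\sqrt{\log n})$ | $O(n^2)$ | none |
| Empty graph | nonnegative graph | $k^2$ | trivial | none |
| Theorem 4 | arbitrary | $\Omega(k^{3/2}\sqrt{\log n})$ | polynomial | $\mathsf{NPC}(\theta)$, $\kappa<\theta$ |
| Theorem 5(a) | signed graph | $\Omega(k^{3/2})$ | polynomial | $\mathsf{PC}(\theta)$, $\kappa<\min\{\theta,1/3\}$ |
| Theorem 5(b) | nonnegative graph | $\Omega(k^2)$ | polynomial | $\mathsf{PC}(\theta)$, $\kappa<\min\{\theta,1/3\}$ |

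**Table 1.** Error for all $(S,T)$-cuts with $|S|,|T|\le k=\lfloor n^\kappa\rfloor$. Here $\varepsilon$ and $\Lambda>1$ are constants, $\delta=1/n$, and the success probability is $1-1/n$.

## 6 Open Problems

Our bounds stop at $k=\sqrt n$, where planted cliques become visible. For sets of unrestricted size, PREM has additive error $n\,\mathrm{polylog}\,n$ and randomized response has $O(n^{3/2})$. We do not know the optimal error of efficient sanitizers with relative error in that setting. The same question arises for all directed cuts of a directed graph.

It would also be interesting to derive Theorem 4 from $\mathsf{PC}(\theta)$, perhaps for sanitizers with efficient decoders. Finally, Lemma 4 fails for computational DP. A computationally private sanitizer might therefore do better than randomized response on these queries.

## References

1. Aiello, W. and Håstad, J. Statistical zero-knowledge languages can be recognized in two rounds. *J. Comput. Syst. Sci.*, 42(3), 1991.
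2. Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. In *FOCS*, 2016.
3. Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012.
4. Drucker, A. New limits to classical and quantum instance compression. In *FOCS*, 2012.
5. Duchi, J., Jordan, M., and Wainwright, M. Local privacy and statistical minimax rates. In *FOCS*, 2013.
6. Dughmi, S. On the hardness of signaling. In *FOCS*, 2014.
7. Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. On the complexity of differentially private data release: efficient algorithms and hardness results. In *STOC*, 2009.
8. Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. In *FOCS*, 2015.
9. Eliáš, M., Kapralov, M., Kulkarni, J., and Lee, Y. T. Differentially private release of synthetic graphs. In *SODA*, 2020.
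10. Eliáš, M., Kamath, G., Kulkarni, J., Li, G. Z., Liu, J., Mahabadi, S., Peng, P., Tarnawski, J., Xu, H., and Zou, Z. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
11. Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P., and Sachdeva, S. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
12. Goldreich, O., Sahai, A., and Vadhan, S. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. In *CRYPTO*, 1999.
13. Goldwasser, S. and Sipser, M. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.
14. Gupta, A., Roth, A., and Ullman, J. Iterative constructions and private data release. In *TCC*, 2012.
15. Hirahara, S. and Shimizu, N. Planted clique conjectures are equivalent. In *STOC*, 2024.
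16. Kowalczyk, L., Malkin, T., Ullman, J., and Zhandry, M. Strong hardness of privacy from weak traitor tracing. In *TCC*, 2016.
17. Liu, C. and Meng, B. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
18. Liu, J., Upadhyay, J., and Zou, Z. Optimal bounds on private graph approximation. In *SODA*, 2024.
19. McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. The limits of two-party differential privacy. In *FOCS*, 2010.
20. Nagda, A. and Raghavendra, P. On optimal distinguishers for planted clique. arXiv:2505.01990, 2025.
21. O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
22. Rudich, S. Super-bits, demi-bits, and NP/qpoly-natural proofs. In *RANDOM*, 1997.
23. Ullman, J. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*, 2013.
24. Ullman, J. and Vadhan, S. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.
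25. Upadhyay, J. Random projections, graph sparsification, and differential privacy. In *ASIACRYPT*, 2013.
26. Vadhan, S. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.
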